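# Approximate Solutions of the Q-ODE and the Limits of Q-Learning in Continuous Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Q-ODE of Lu, Mathias, Meyn and Kalsi restates the Hamilton-Jacobi-Bellman equation as an identity between filtered signals, in which nothing is differentiated. It therefore makes sense when the value function has kinks, and one may ask how accurately it can then be solved. This paper studies its *floor*: the infimum of the worst-case Bellman error over all continuous functions. There are four conclusions.

(i) The floor bounds the regret of the best continuous feedback law, with a constant that cannot be improved.

(ii) For smooth models, the floor is zero if and only if an optimal trajectory passes through every state at every time. If $\gamma$ measures the failure of this property, the floor lies between $\gamma$ and $C\sqrt\gamma$, and both bounds are sharp.

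(iii) For piecewise linear terminal costs this criterion fails, and topology takes its place. Each simplicial complex defines a dispatch problem. With enough storage units, its floor is zero if and only if the complex is contractible, and is otherwise given by an exact formula.

(iv) It is undecidable whether a given Bellman error can be achieved, and whether continuous feedback can be nearly optimal. This holds for integrators on a unit horizon, with the value function known in closed form.

## 1 Introduction

Consider the state space model and finite-horizon objective

$$\tfrac{d}{dt}x_t=F(x_t,u_t,t),\qquad x_t\in\mathbb R^n,\quad u_t\in\mathsf U, \tag{1}$$

$$\int_0^T c(x_t,u_t,t)\,dt+J_0(x_T). \tag{2}$$

The cost-to-go is denoted $J^\star(x,t)$. Fix $\sigma>0$, and for a continuous function $H(x,u,t)$ write $\underline H=\min_u H$. Lu, Mathias, Meyn and Kalsi [1] attach to each input-state trajectory the Bellman error

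$$\mathcal B^H_t=-\underline H(x_t,t)-\sigma e^{-\sigma(T-t)}J_0(x_T)+\sigma\int_t^T e^{-\sigma(s-t)}(H-c)(x_s,u_s,s)\,ds, \tag{3}$$

written here in forward time. Their *Q-ODE* is the equation $\mathcal B^H\equiv0$. When the Hamilton-Jacobi-Bellman (HJB) equation has a $C^1$ solution, the Q-ODE is solved by $H^\star=-\sigma J^\star+c+J^\star_x\cdot F+J^\star_t$.

Value functions of deterministic problems are often not $C^1$, and $H^\star$ may then be undefined or discontinuous. Yet (3) contains no derivatives, and its filter might be expected to average out a defect confined to a thin set. This suggests the question addressed here: *when can the Q-ODE be solved to arbitrary accuracy by a continuous function?* Any obstruction applies to every basis, every network, and every training algorithm that returns a continuous function.

**Contributions**

(i) The floor is bounded below by the regret of continuous feedback, and above by HJB residuals of smooth functions—see Props. 2.1 and 2.2. The two bounds have the same dependence on $\sigma$ and $T$, which allows exact computation.

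(ii) The question is answered for smooth models in Thm. 3.1, with no convexity or controllability assumption.

(iii) For a family of dispatch problems, the answer is determined by contractibility of a simplicial complex—see Thm. 4.1. The main work is to show that there is no other obstruction.

(iv) Undecidability follows in Thm. 4.2. Moreover, the Lipschitz constant required of a good feedback law is not bounded by any computable function of the dimension.

**Related Research** Convex Q-learning in continuous time originates in [3], and the Q-ODE is developed in [1, 2]. That a small Bellman error gives a good policy is the principle of inverse dynamic programming [4]; see [5] for a recent version. Such results take a small error as their hypothesis, while the subject here is whether that hypothesis can be met. For diffusions, noise provides regularity that is absent in (1) [6, 7].

The closest result on feedback is due to Kunisch and Vásquez-Varas [8], for infinite-horizon problems. They obtain smooth feedback that is nearly optimal uniformly in the initial state if the value function is $C^1$ or semiconvex, and in $L^p$, $p<\infty$, if it is semiconcave. Thm. 3.1 gives a necessary and sufficient condition for the uniform statement in the semiconcave, finite-horizon case. The condition is a form of reversibility, whose link with regularity is studied in [9, 10].

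Topological obstructions to continuous stabilization are classical [11]. Two ideas used below come from that subject: smoothing a function whose nearby gradients share a descent direction [12], and applying differential topology to level sets [13].

The terminal cost in Section 4 is the Lovász extension of a monotone Boolean function. Contractibility entered the study of such functions in [14], and the set $Z$ in the Appendix is a Bier sphere [15]. Undecidability in control usually arises from an unbounded horizon [16]; here it comes from Novikov's theorem on contractibility. The use of such theorems to exclude computable geometric bounds follows Nabutovsky [17].

**Organization** Section 2 gives two representations of the Bellman error. Smooth models are treated in Section 3, and dispatch in Section 4. Section 5 contains conclusions and an open question. Proofs are collected in the Appendix.

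## 2 Representations of the Bellman Error

The following is in force throughout. Unlike in [1], the input set is compact and the costs may have either sign.

**Assumption A1:** The set $\mathsf U\subset\mathbb R^m$ is compact. The functions $F,c,J_0$ are continuous, and $F$ is Lipschitz in $x$, uniformly in $(u,t)$.

Inputs may be *relaxed*: $u_t$ is a probability measure on $\mathsf U$, and functions of $u$ are averaged against it. Relaxed inputs form a compact set in which ordinary inputs are dense, and states and integrals of continuous functions depend continuously on them [18]. Relaxation therefore changes neither $J^\star$ nor the supremum in (4) below. Trajectories are defined on $[0,T]$ and may have any initial state.

**The floor** Denote

$$E(H)=2(T+\sigma^{-1})\sup|\mathcal B^H_t|,\qquad E^\star=\inf_H E(H). \tag{4}$$

The supremum is over all trajectories and times, and the infimum is over all continuous $H$. The prefactor puts $E^\star$ in units of cost.

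The floor has a direct meaning for convex Q-learning, whose constraint is $\mathcal B^H\le0$. We have

$$\sigma\int_t^T e^{-\sigma(s-t)}[1+\sigma(T-s)]\,ds=\sigma(T-t), \tag{5}$$

so adding $\varepsilon[1+\sigma(T-t)]$ to $H$ lowers $\mathcal B^H$ by exactly $\varepsilon$. Hence $E^\star/(T+\sigma^{-1})$ is the infimum of the worst-case slack over all feasible $H$.

**Regret** The regret of a trajectory on $[s,t]$ is

$$\int_s^t c(x_r,u_r,r)\,dr+J^\star(x_t,t)-J^\star(x_s,s).$$

It is non-negative and additive over intervals. If no interval is named, it is $[0,T]$. A trajectory is *optimal* if its regret is zero.

A relaxed feedback law $\phi(x,t)$ is *regular* if it is weakly continuous and $F(x,\phi(x,t),t)$ is locally Lipschitz in $x$, uniformly in $t$. Exactly one closed-loop trajectory then passes through each $(x,t)$. Let $R(\phi)$ be the supremum of the regret over these trajectories, and set

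$$R^\star=\inf_{\phi\ \text{regular}}R(\phi),\qquad \gamma=\sup_{x,t}\ \inf\{\text{regret of a trajectory with }x_t=x\}. \tag{6}$$

**Removing the filter** Put $J=-\underline H/\sigma$ and $A=H-\underline H\ge0$. By (3), the signal $y_t=\mathcal B^H_t+\underline H(x_t,t)$ satisfies

$$\tfrac{d}{dt}y_t=\sigma y_t-\sigma(H-c)=\sigma(\mathcal B^H_t+c-A),\qquad y_T=-\sigma J_0(x_T).$$

Integration gives

$$J(x_t,t)-J_0(x_T)-\int_t^T(c-A)\,ds=\sigma^{-1}\mathcal B^H_t+\int_t^T\mathcal B^H_s\,ds. \tag{7}$$

This identity supplies the lower bounds.

**Proposition 2.1.** *We have $\gamma\le R^\star\le E^\star$. Moreover, $R^\star>0$ if, from some initial state, the terminal states of the optimal trajectories form a disconnected set.*

Thus a tie between passing an obstacle on the left or on the right, with separated destinations, already makes the floor positive.

**Candidates from smooth functions** For a $C^1$ function $W(x,t)$, let

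$$Q^W=c+W_x\cdot F+W_t,\qquad \rho=\min_uQ^W.$$

Given a continuous function $b(x,t)$, take $H=Q^W-\rho-\sigma W+b$. Then $\underline H=b-\sigma W$, and along any trajectory $H-c=\frac{d}{dt}W-\sigma W+b-\rho$. Substitution in (3) gives

$$\mathcal B^H_t=-b(x_t,t)+\sigma e^{-\sigma(T-t)}[W(x_T,T)-J_0(x_T)]+\sigma\int_t^Te^{-\sigma(s-t)}(b-\rho)(x_s,s)\,ds. \tag{8}$$

Two choices of $b$ yield the following.

**Proposition 2.2.** *Let $\varepsilon_0=\sup_x|W(x,T)-J_0(x)|$. Then*

$$E^\star\le T(\sup\rho-\inf\rho)+2(1+\sigma T)\varepsilon_0, \tag{9}$$

$$E^\star\le2(1+\sigma T)\Big[\varepsilon_0+\int_0^T\sup_x|\rho(x,t)|\,dt\Big]. \tag{10}$$

## 3 Smooth Models

Three conditions are to be compared.

**Condition F1:** The Q-ODE can be solved to any accuracy: $E^\star=0$.

**Condition F2:** Regular feedback can be uniformly nearly optimal: $R^\star=0$.

**Condition F3:** Every $(x,t)$ lies on an optimal trajectory that starts at time $0$.

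The infimum defining $\gamma$ is attained by compactness, so F3 is equivalent to $\gamma=0$. Prop. 2.1 thus gives F1 $\Rightarrow$ F2 $\Rightarrow$ F3. The converse holds when the data are smooth.

**Assumption A2:** The functions $F$ and $c$ are bounded and Lipschitz in $(x,t)$, and their $x$-derivatives are Lipschitz in $x$, all uniformly. The terminal cost is Lipschitz and semiconcave, meaning that $J_0-K|x|^2$ is concave for some $K$.

**Theorem 3.1.** *Under A1 and A2,*

$$\gamma\le R^\star\le E^\star\le C\sqrt\gamma, \tag{11}$$

*where $C$ depends only on $T$, $\sigma$ and the constants in A2. In particular, F1, F2 and F3 are equivalent.*

*Both ends of (11) are sharp. There is a model with $\gamma=E^\star>0$, and the upper bound fails, even for $R^\star$, with any exponent greater than $1/2$.*

The theorem does not require $J^\star$ to be differentiable. The reason is that a nearly optimal trajectory arriving at $(x,t)$ supplies one relaxed input that is nearly greedy for all gradients of $J^\star$ near that point. This property survives mollification.

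## 4 Optimal Dispatch of Storage Units

Without semiconcavity, Condition F3 no longer determines whether the floor vanishes.

### 4.1 Dispatch model

A unit flow of power is to be divided among $N$ storage units, indexed by $[N]=\{1,\dots,N\}$. The state $x^i$ is the charge of unit $i$, and

$$\tfrac{d}{dt}x_t=u_t,\qquad \mathsf U=\Big\{u\in\mathbb R_+^N:\sum_iu^i=1\Big\},\qquad c=0. \tag{12}$$

Relaxation is unnecessary here, since a relaxed input can be replaced by its mean in the dynamics.

At time $T$ one group of units may be emptied, and the cost is the largest charge among the others. The permitted groups form a simplicial complex $\Delta$, that is, a family of subsets of $[N]$ closed under taking subsets. It is assumed that $\Delta$ contains a singleton and does not contain $[N]$. Thus

$$J_0(x)=f(x):=\min_{P\in\Delta}\ \max_{i\notin P}x^i. \tag{13}$$

Unit $i$ is a *vertex* if $\{i\}\in\Delta$, and is *spare* otherwise. The dimension of $\Delta$ is $d=\max_{P\in\Delta}|P|-1$. Its geometric realization is $|\Delta|=\{u\in\mathsf U:\operatorname{supp}u\in\Delta\}$.

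Writing $\{x>a\}$ for $\{i:x^i>a\}$, we have

$$f(x)\le a\iff\{x>a\}\in\Delta,\qquad f(x)\ge a\iff\{x\ge a\}\notin\Delta. \tag{14}$$

**Solution of the control problem** Since $f$ is non-decreasing, $J^\star\ge f$. Let $i$ be a vertex with the largest charge among vertices. The set $\{x>f(x)\}\in\Delta$ is either empty or contains $i$, so by (14) charging unit $i$ leaves $f$ unchanged. Hence

$$J^\star(x,t)=f(x),$$

and it is optimal to send all power to a fullest vertex.

Condition F3 holds whenever $N\ge d+3$. To see this, run time backward by lowering a smallest coordinate $j$. The set of units with charge at least $f(x)$ is either unchanged or becomes $[N]\setminus\{j\}$. Neither set is in $\Delta$, so $f$ again stays constant.

### 4.2 The floor

**Theorem 4.1.** *The following hold for the model (12), (13).*

*(i) If $|\Delta|$ is not contractible, then $R^\star=E^\star=T/N$. In particular,*

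$$\inf_H\ \sup|\mathcal B^H_t|=\frac{\sigma T}{2N(1+\sigma T)}.$$

*(ii) If $|\Delta|$ is contractible and $N\ge\max(8,d+5)$, then $R^\star=0$ and $E^\star<T/N$.*

*(iii) If $|\Delta|$ is contractible, then $E^\star=0$ once sufficiently many spare units are added.*

For example, let $N=3$ and let $\Delta$ consist of three points, so that $f$ is the median. An optimal trajectory passes through every state at every time. Nevertheless every regular feedback law has worst-case regret at least $T/3$, which is what is lost from the origin by dividing the power equally.

The zero floor in (iii) is not attained when $N\ge d+3$, since by (7) an exact solution would force $f$ to be $C^1$. Nor does ordinary mollification reach it in general: $f$ is homogeneous, so the range of the residual does not shrink with the radius. The construction instead deforms $f$ across many scales near the diagonal, performing one elementary collapse or expansion of $\Delta$ in each range of scales.

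### 4.3 Computability

Take $T=\sigma=1$, so that a model is specified by the finite data $(N,\Delta)$.

**Theorem 4.2.** *Consider the models with $N\ge\max(8,d+5)$.*

*(i) No algorithm decides whether some continuous $H$ has $\sup|\mathcal B^H_t|<1/(4N)$.*

*(ii) Either $R^\star=0$ or $R^\star=1/N$, and no algorithm decides which.*

*(iii) There is no computable function $\Lambda$ such that every model with $R^\star=0$ has a regular feedback law that is $\Lambda(N)$-Lipschitz in $x$ and satisfies $R(\phi)\le1/(2N)$.*

In the models of (iii), smooth policies come arbitrarily close to optimal, and a discontinuous optimal policy is found by sorting the charges. Even so, no computable bound on the size and weights of a ReLU network suffices for it to represent a policy with regret at most $1/(2N)$.

## 5 Conclusions

Filtering removes derivatives from the Bellman error, but a positive floor may remain. For smooth models, the floor vanishes exactly when optimal trajectories fill the state space. For piecewise linear costs it can depend on topological information that no algorithm can extract.

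These statements concern the worst case over trajectories, which is what a uniform performance guarantee requires. They do not exclude a small error on average over a training distribution.

It remains open whether F2 implies F1 under A1 alone. A test case is whether $E^\star=0$ already holds under the hypotheses of Thm. 4.1(ii). If so, Condition F1 is undecidable as well.

## Appendix

Four results from topology are required. An *elementary expansion* replaces a complex $\Delta$ by a complex $\Delta\cup\{P,P\cup\{v\}\}$, where $P\notin\Delta$ and $v\notin P$. Its inverse is an *elementary collapse*.

**Lemma A.1.**

*(a) (Smale; [19, §9, Prop. A].) A compact contractible smooth manifold of dimension at least 6, with simply connected boundary, is diffeomorphic to a closed ball.*

*(b) (Disk theorem; [20, Ch. 8].) A smoothly embedded closed $k$-ball in the $k$-sphere can be carried onto a hemisphere by a smooth ambient isotopy.*

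*(c) (Whitehead [21].) A finite contractible simplicial complex can be transformed into a point by finitely many elementary collapses and expansions, possibly using new vertices.*

*(d) (Novikov; see [22, Appendix].) No algorithm decides whether a finite simplicial complex is contractible.*

*Proof of Prop. 2.1:* A closed-loop trajectory passes through each $(x,t)$, so $\gamma\le R^\star$.

Next fix $H$ and $\delta>0$. By (7) at $t=0$, the cost (2) of any trajectory differs from $J(x_0,0)+\int_0^TA\,ds$ by at most $E(H)/2$. Since $A\ge0$,

$$J^\star(x,0)\ge J(x,0)-E(H)/2.$$

Each $(x,t)$ has a neighborhood on which $A(\cdot,u,\cdot)<\delta$ for one fixed $u$. Mixing these inputs by a smooth, locally finite partition of unity gives a regular feedback law along which $A\le\delta$. Its cost is at most $J(x_0,0)+E(H)/2+\delta T$. Hence $R^\star\le E(H)+\delta T$, and so $R^\star\le E^\star$.

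For the last claim, split the compact set of optimal terminal states into two nonempty compact pieces at distance $2r>0$. By compactness there is $a>0$ such that any trajectory from the given initial state, ending at distance at least $r$ from both pieces, has regret at least $a$.

Given a regular $\phi$, follow an optimal trajectory until time $s$, and $\phi$ afterward. The regret is at most $R(\phi)$. The terminal state is continuous in $s$, and at $s=0$ it does not depend on the optimal trajectory chosen. These terminal states therefore contain a path joining the two pieces, so $R(\phi)\ge a$. ∎

*Proof of Prop. 2.2:* The bound (10) follows from (8) with $b=0$.

For (9), suppose that $\kappa=\sup\rho-\inf\rho$ is finite. After adding a multiple of $T-t$ to $W$, we have $|\rho|\le\kappa/2$. Take $b=\lambda(t)\rho$ with $\lambda(t)=\sigma t/(1+\sigma T)$. By (8) and (5),

$$|\mathcal B^H_t|\le\sigma\varepsilon_0+\frac\kappa2\Big[\lambda(t)+\sigma\int_t^Te^{-\sigma(s-t)}(1-\lambda(s))\,ds\Big]=\sigma\varepsilon_0+\frac\kappa2\,\frac{\sigma T}{1+\sigma T}.$$

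Multiplication by $2(T+\sigma^{-1})$ gives (9). ∎

*Proof of Thm. 3.1:* Constants below depend only on the quantities listed in the theorem. Under A2, $J^\star$ is Lipschitz in $(x,t)$ and uniformly semiconcave in $x$. The latter holds because the cost of each fixed input is semiconcave in the initial state, with a common constant. The HJB equation holds at interior points of differentiability [10, Ch. 7].

Let $\zeta$ be a smooth probability density with compact support in $\{|\xi|<1\}\times(0,T)$. For $0<\delta<1$ set

$$W(x,t)=\int J^\star\big(x+\delta\xi,(1-\delta)t+\delta r\big)\,\zeta(\xi,r)\,d\xi\,dr.$$

Then $W$ is smooth, $|W-J^\star|\le C\delta$, and $|\rho|\le C$.

Fix $(x,t)$. Up to an error $O(\delta)$, the pair $(W_x,W_t)$ at this point is an average of gradients $(p,p_0)$ of $J^\star$ at points within distance $C\delta$. By the HJB equation, semiconcavity and the Lipschitz bounds, each such gradient satisfies

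$$\Big|p_0+\min_v\{c(x,v,t)+p\cdot F(x,v,t)\}\Big|\le C\delta, \tag{15}$$

$$J^\star(y,t)\le J^\star(x,t)+p\cdot(y-x)+C|y-x|^2+C\delta\quad\text{for all }y. \tag{16}$$

Averaging the lower bound in (15), for each fixed $v$, gives $\rho\ge-C\delta$.

Let $\tau>0$ and suppose $t\ge\tau$. Choose a trajectory through $(x,t)$ with regret at most $\gamma$, and let $\nu=\tau^{-1}\int_{t-\tau}^tu_s\,ds$, a probability measure on $\mathsf U$. For $v\in\mathsf U$, let $y$ be the state reached at time $t$ from $x_{t-\tau}$ under the constant input $v$. Then $|y-x|\le C\tau$ and

$$y-x=\tau[F(x,v,t)-F(x,\nu,t)]+O(\tau^2).$$

The regret bound on $[t-\tau,t]$ and the principle of optimality give

$$\tau c(x,\nu,t)+J^\star(x,t)\le\gamma+\tau c(x,v,t)+J^\star(y,t)+C\tau^2.$$

Insert (16), divide by $\tau$, minimize over $v$, and apply (15):

$$p_0+c(x,\nu,t)+p\cdot F(x,\nu,t)\le C\big[\tau+\delta+(\gamma+\delta)/\tau\big].$$

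The measure $\nu$ does not depend on $(p,p_0)$. Averaging therefore gives a bound of the same form for $\rho(x,t)$.

Use $|\rho|\le C$ for $t<\tau$, apply (10), and let $\delta\downarrow0$. The result is $E^\star\le C(\tau+\gamma/\tau)$ for every $\tau>0$, which proves (11).

Sharpness uses Thm. 4.1(i), proved independently below. For $N=2$ and $\Delta$ two points, $f=\min(x^1,x^2)$ is concave, so A2 holds. A trajectory ending on the diagonal, with average input $v$, has regret $T\max_iv^i\ge T/2$. Hence $\gamma=E^\star=T/2$.

For the exponent, let $f$ be the median of three coordinates, for which $\gamma=0$ and $R^\star=T/3$. Take $J_0=\delta f_\delta$, where $f_\delta$ is a mollification of $f$ at radius $\delta\le1$. Then A2 holds with constants independent of $\delta$, and $|J_0-\delta f|\le\delta^2$. Replacing $\delta f$ by $J_0$ changes each regret by at most $2\delta^2$. Thus

$$\gamma\le2\delta^2,\qquad R^\star\ge\delta T/3-2\delta^2,$$

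which excludes every exponent greater than $1/2$. ∎

**Preliminaries for the dispatch model** Let $\bar x$ be the mean of the coordinates of $x$, and let $\Pi x=x-\bar x\mathbf1$. The *diagonal* is $\{\Pi x=0\}$. The set $S=\{x:\bar x=0,\ |x|=1\}$ is a sphere of dimension $N-2$. Inequalities for derivatives of Lipschitz functions are meant almost everywhere, or equivalently as bounds on difference quotients.

The function $f$ is 1-Lipschitz and positively homogeneous, and $f(x+a\mathbf1)=f(x)+a$. At a point $y$ with distinct coordinates, (14) gives

$$\partial_if(y)\ne0\iff f(y)=y^i\iff\{y>y^i\}\in\Delta\ \text{ and }\ \{y>y^i\}\cup\{i\}\notin\Delta. \tag{17}$$

In particular, $\partial_if=0$ near any $x$ with $x^i\ne f(x)$. Since $|x-f(x)\mathbf1|\ge|\Pi x|$, some $i$ has $|x^i-f(x)|\ge|\Pi x|/\sqrt N$. For this $i$,

$$\partial_if=0\quad\text{on the open ball of radius }|\Pi x|/(2\sqrt N)\text{ about }x. \tag{18}$$

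A Lipschitz function $k$ on $S$ is extended to $\mathbb R^N$ by

$$\hat k(x)=\bar x+|\Pi x|\,k(\Pi x/|\Pi x|),$$

with $\hat k=\bar x$ on the diagonal. The extension of $f|_S$ is $f$.

A *$\kappa$-path* is a family $w_s=\hat k_s$, $0\le s\le1$, with three properties:

- $k_s(x)$ is Lipschitz on $[0,1]\times S$.
- Each $w_s$ is non-decreasing in every coordinate.
- Each $(s,x)\in[0,1]\times S$ has a neighborhood in $[0,1]\times\mathbb R^N$ on which $\partial_iw_{s'}\le\kappa$, for one fixed $i$ and every $s'$ occurring there.

By scaling and translation, the last property holds at every $x$ off the diagonal. Such paths can be reversed. They can also be concatenated, provided a constant stretch is inserted at each junction.

**Lemma A.2.** *Suppose that a $\kappa$-path joins a linear function $w_0$ to $w_1=f$. Then for each $\delta>0$ there is a smooth function $W$ on $\mathbb R^N$ such that*

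$$|W-f|\le\delta,\qquad-\delta\le\min_i\partial_iW\le\kappa+\delta,$$

*and $\min_i\partial_iW=0$ wherever $|\Pi x|\ge\delta$. Consequently $E^\star\le T\kappa$. If $\kappa<1/N$, then also $R^\star=0$.*

*Proof:* For $L>0$ define

$$\chi(r)=\max\{0,\min\{1,1+L^{-1}\log r\}\},\qquad w(x)=w_{\chi(|\Pi x|)}(x),$$

with $\chi(0)=0$. Thus $w=w_0$ near the diagonal, $w=f$ for $|\Pi x|\ge1$, and $w-f$ is bounded.

There is $K$ such that $|w_s(x)-w_{s'}(x)|\le K|s-s'|\,|\Pi x|$, while $|\chi'(r)|\le1/(Lr)$. The variation of $\chi$ therefore contributes at most $K/L$ to any partial derivative of $w$. Take $L\ge K/\delta$. Then $\partial_jw\ge-\delta$ for all $j$, and each point has a neighborhood on which $\partial_iw\le\kappa+\delta$ for one fixed $i$. This includes points of the diagonal, because $w_0$ has constant gradient.

Let $V$ be a mollification of $w$ at radius $r_0<1/\sqrt N$. The gradient of $w$ is invariant under translation along $\mathbf1$, and $\{|\Pi x|\le2\}$ is compact modulo these translations. For small $r_0$, every ball of radius $r_0$ centered in this set thus lies in one of the neighborhoods above. This gives $-\delta\le\min_i\partial_iV\le\kappa+\delta$ there. For $|\Pi x|\ge2$, monotonicity of $f$ and (18) give $\min_i\partial_iV=0$.

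Set $W(x)=aV(x/a)$. The derivative bounds are unchanged, and $W-f$ is scaled by $a$. For small $a>0$, $W$ has all the stated properties. Its residual is $\rho=\min_i\partial_iW$, so (9) gives $E^\star\le T\kappa$ as $\delta\downarrow0$.

Now suppose $\mu=1/N-\kappa>0$, and take $\delta\le\mu/4$. The smooth feedback law $\phi^i\propto\exp(-\theta\,\partial_iW)$, with $\theta=\delta^{-1}\log N$, satisfies $\nabla W\cdot\phi\le\min_i\partial_iW+\delta$. Along its trajectories,

$$\tfrac{d}{dt}[W(x_t)-\bar x_t]\le\kappa+2\delta-1/N\le-\mu/2.$$

In the tube $|\Pi x|\le\delta$ we have $|W-\bar x|\le2\delta$. The total time spent in the tube is therefore at most $8\delta/\mu$. The rate of increase of $W(x_t)$ is at most $1/N$ inside the tube, and at most $\delta$ outside. Hence the regret satisfies

$$f(x_T)-f(x_0)\le2\delta+\delta T+8\delta/(\mu N).$$

Letting $\delta\downarrow0$ gives $R^\star=0$. ∎

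*Proof of Thm. 4.1(i):* Any mollification $W$ of $f$ has non-negative partial derivatives that sum to one. Thus $0\le\rho\le1/N$, and (9) gives $E^\star\le T/N$.

Suppose that a regular $\phi$ has $R(\phi)<T/N$. For $v\in|\Delta|$ and $0\le s\le T$, let $y=y(v,s)$ be the terminal state of the closed-loop trajectory through $(sv,s)$. Since $f(sv)=0$ and $\sum_iy^i=T$,

$$f(y)\le R(\phi)<T/N\le\max_iy^i.$$

The map

$$G(v,s)=\frac{(y-f(y)\mathbf1)_+}{\|(y-f(y)\mathbf1)_+\|_1} \tag{19}$$

is therefore well defined and continuous. It takes values in $|\Delta|$ by (14). We have $G(v,T)=v$, while $G(v,0)$ does not depend on $v$. So $|\Delta|$ is contractible.

If $|\Delta|$ is not contractible, it follows that $T/N\le R^\star\le E^\star\le T/N$. ∎

*Proof of Thm. 4.1(ii):* By Lemma A.2, it suffices to join $f$ to a linear function by a $\kappa$-path with $\kappa<1/N$.

**Step 1: Smoothing off the diagonal.** Let $\epsilon=1/(32N^2)$, let $\zeta$ be a smooth probability density supported in the unit ball, and put

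$$\tilde f(x)=\int f(x+\epsilon|\Pi x|\xi)\,\zeta(\xi)\,d\xi,\qquad g=\tilde f|_S.$$

Then $g$ is smooth, $\hat g=\tilde f$, and $|g-f|\le\epsilon$ on $S$. On differentiating under the integral, the dependence on $|\Pi x|$ contributes at most $\epsilon$ to each partial derivative. By (18), each $x\in S$ has a neighborhood and an index $i$ for which

$$\partial_if=0,\qquad|\partial_i\tilde f|\le\epsilon. \tag{20}$$

For any smooth $k$ on $S$ and any $x\in S$,

$$\nabla\hat k(x)=N^{-1}\mathbf1+k(x)x+\nabla_Sk(x), \tag{21}$$

where $\nabla_S$ is the gradient along $S$. The three terms are orthogonal. From (20) we obtain $g^2+|\nabla_Sg|^2\ge1/(4N^2)$. Hence $g$ has no critical values in $[-a,a]$, where $a=1/(4N)$.

It follows that $M=\{g\le0\}$ is a compact smooth manifold with boundary $\{g=0\}$. The gradient flow gives retractions

$$\{g\le a\}\to M,\qquad\{|g|\le a\}\to\partial M. \tag{22}$$

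**Step 2: $M$ is a ball.** For $x\in S$ let $z=x-f(x)\mathbf1$, with positive and negative parts $z_+$ and $z_-$, and define

$$q(x)=\frac{\|z_-\|_1-\|z_+\|_1}{\|z\|_1}=\frac{Nf(x)}{\|z\|_1}.$$

Since $1\le\|z\|_1\le2N$, the functions $q$ and $f$ have the same sign, and $|q|/N\le|f|\le2|q|$. With $b=1/(16N)$, this gives

$$M\subset\{q<b\}\subset\{g\le a\},\qquad\partial M\subset\{|q|<b\}\subset\{|g|\le a\}.$$

By (22), $M$ is a retract of $\{q<b\}$, and $\partial M$ is a retract of $\{|q|<b\}$.

The map $x\mapsto z/\|z\|_1$ is a homeomorphism from $S$ onto

$$Z=\{z:f(z)=0,\ \|z\|_1=1\},$$

with inverse $z\mapsto\Pi z/|\Pi z|$. It identifies $\{q=-1\}$ with $|\Delta|$. By (14), the condition $f(z)=0$ depends only on the signs of the coordinates, so $z_+$ and $z_-$ may be rescaled separately. This has two consequences.

- Shrinking $z_-$ to zero deformation retracts both $\{q<b\}$ and $\{q<1\}$ onto $\{q=-1\}$. Both sets are therefore contractible.
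- The set $\{|q|<1\}$ is homeomorphic to $\{q=0\}\times(-1,1)$, with $q$ as second coordinate. It is therefore homotopy equivalent to $\{|q|<b\}$.

In $S$, the set $\{q=-1\}$ is a finite union of spherical simplices, of codimension at least $N-2-d\ge3$. Paths and disks can be moved off it by general position. Removing it from the contractible open set $\{q<1\}$ thus leaves a connected, simply connected set, namely $\{|q|<1\}$.

Passing to retracts, $M$ is contractible and $\partial M$ is connected and simply connected. Since $\dim M=N-2\ge6$, Lemma A.1(a) shows that $M$ is a smooth ball.

**Step 3: The path.** By Lemma A.1(b), an isotopy $\Phi_s$ of $S$ carries $M$ onto $S\cap\{x^1\le0\}$. Follow the family $g\circ\Phi_s^{-1}$, and then the line segment from $g\circ\Phi_1^{-1}$ to $x^1|_S$. The two ends of this segment have the same sign everywhere. On their common zero set, their differentials are positive multiples of each other.

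We obtain a piecewise smooth family $k_s$ from $g$ to $x^1|_S$, each member of which has $0$ as a regular value. The vector

$$p_s(x)=k_s(x)x+\nabla_Sk_s(x)$$

is continuous in $(s,x)$ and never zero, and its coordinates sum to zero. By compactness there is $\eta>0$ with $\min_ip^i_s(x)\le-2\eta$ throughout. Choose $0<\lambda\le1$ so that $\lambda|p_s(x)|\le1/N$ throughout.

By (21), the extensions of $\lambda k_s$ form a $(1/N-\lambda\eta)$-path. It joins

$$w=(1-\lambda)\bar x+\lambda\tilde f$$

to the linear function $(1-\lambda)\bar x+\lambda x^1$.

Both $w$ and $f$ are non-decreasing. Near each point of $S$, the index in (20) gives $\partial_if=0$ and $\partial_iw\le1/N-\lambda/(2N)$. The segment from $w$ to $f$ is therefore a $(1/N-\lambda/(2N))$-path. Concatenation completes the proof. ∎

*Proof of Thm. 4.1(iii):* Take a sequence of complexes from $\Delta$ to a point, as in Lemma A.1(c). If $N$ exceeds the total number of vertices used, each is a complex on $[N]$ that does not contain $[N]$.

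For a single vertex $v$, the function (13) is $\max_{j\ne v}x^j$. The segment from it to any $x^j$ with $j\ne v$ is a $0$-path, since nothing depends on $x^v$. By Lemma A.2, it remains to treat one elementary expansion

$$\Delta_1=\Delta_0\cup\{P,P\cup\{v\}\}.$$

Let $f_0\ge f_1$ be the corresponding terminal costs. We show that near each $x\in S$ there is an index $i$ with $\partial_if_0=\partial_if_1=0$. The segment between them is then a $0$-path.

If some $x^i$ differs from both $f_0(x)$ and $f_1(x)$, use that index. Otherwise, since $x$ is not constant, its coordinates take exactly the two values $f_1(x)<f_0(x)$. By (14), the set $I$ of its largest coordinates belongs to $\Delta_1\setminus\Delta_0$.

Let $y$ be near $x$ with distinct coordinates, and put $P'=\{y>y^v\}$. There are two cases.

- If $I=P$, then $P'\supset P$, so $P'\notin\Delta_0$. If $P'\in\Delta_1$, then $P'=P$, and so $P'\cup\{v\}\in\Delta_1$.
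- If $I=P\cup\{v\}$, then $P'\subset P$, so $P'\cup\{v\}\in\Delta_1$. If $P'\cup\{v\}\notin\Delta_0$, then $P'=P$, and so $P'\notin\Delta_0$.

In either case (17) gives $\partial_vf_0(y)=\partial_vf_1(y)=0$. ∎

*Proof of Thm. 4.2:* Given any finite nonempty complex, add spare units until $N\ge\max(8,d+5)$. With $T=\sigma=1$ we have $E(H)=4\sup|\mathcal B^H_t|$. By Thm. 4.1(i) and (ii), each of the statements $E^\star<1/N$ and $R^\star=0$ is equivalent to contractibility, and $R^\star=1/N$ otherwise. Parts (i) and (ii) follow from Lemma A.1(d).

For (iii), suppose that $\Lambda$ exists and that $|\Delta|$ is contractible. For the resulting feedback law, Grönwall's inequality gives

$$|y(v,s)-y(v',s')|\le e^{\Lambda(N)}\big(|v-v'|+2|s-s'|\big).$$

The denominator in (19) is at least $1/(2N)$. Hence $G$ has a Lipschitz bound computable from $N$.

From this bound one computes a subdivision of the product triangulation of $|\Delta|\times[0,1]$ so fine that each coordinate of $G$ varies by less than $1/N$ on each simplex. Send each vertex to an index at which its image under $G$ is largest. That coordinate of $G$ stays positive on every simplex containing the vertex, so this defines a simplicial map to $\Delta$. It has two properties:

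- It sends $|\Delta|\times\{0\}$ into a single simplex.
- It sends each vertex $(v,1)$ into $\operatorname{supp}v$.

Conversely, any simplicial map with these properties shows that $|\Delta|$ is contractible. Its restrictions to the two ends are linearly homotopic to a constant and to the identity, respectively. There are finitely many vertex maps on the computed subdivision, so contractibility could be decided by checking them all. This contradicts Lemma A.1(d). ∎
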